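# Minimax estimation of a causal hazard difference when a binary treatment and its confounders are both measured at sparse visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Questionnaire cohorts record whether a participant has started a treatment, but not when, and they miss the covariate values that prompted the start. We study what such data reveal about the causal effect on survival. We assume a structural nested model with a constant hazard difference, a proportional hazards model for the start with an unknown Lipschitz baseline, and baseline covariates that predict the confounders. The visits are bounded in number and independent of everything else, and their law is known. The confounders are bounded and have regular one-time moments, but their paths are otherwise arbitrary. When visit times have a positive density but are separated from baseline and from each other by a minimum gap, the minimax rate is exactly $n^{-1/5}$, for any fixed number of visits. The hypothesis of no effect can nevertheless be tested at rate $n^{-1/2}$. When there are at least two visits and the gaps have density of order $\rho(x)$, with $\rho(x)/x$ nondecreasing, root-$n$ estimation is possible if and only if $\int_0 x/\rho(x)\,dx<\infty$. The upper bounds are attained by risk-set calibration estimators.

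*Keywords:* Interval Censoring; Time-varying Confounding; Structural Nested Model; Minimax Rate; Visit Design.

## 1 Introduction

G-estimation recovers the effect of a treatment under time-varying confounding by comparing people who start treatment with people who were equally likely to start at that moment (Robins, 1992; Lok, 2008). It needs the time of each start and the confounders at that time. A questionnaire cohort provides neither. The start is known only to lie between two visits, and the confounders keep changing after they are measured. A participant who dies may have started without ever reporting it.

Nevo et al. (2018) met the first of these difficulties in studies of aspirin after a diagnosis of colorectal cancer, where questionnaires arrive every two years. They fitted a proportional hazards (PH) *calibration model* for the starting time and inserted it into the partial likelihood. Refitting the model in each risk set reduced the bias. It did not remove it, since a PH model that holds at baseline generally fails among later survivors. They closed by asking about consistent estimation and about the identification of causal estimands.

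Earlier work treats parts of the causal question. Goggins et al. (1999), Andersen and Liestøl (2003) and Cao et al. (2015) studied associations with intermittently measured covariates. Continuous-time causal methods take the treatment and covariate histories as recorded (Yang et al., 2020; Rytgaard et al., 2022). The closest work is that of Zhang et al. (2011). They showed that g-estimation can be inconsistent when confounders are seen only at visits, and gave remedies under additional conditions on the underlying processes. They assumed that the amount of treatment between visits is observed, and left the other case open. Sun and Crawford (2023) quantified the bias of discretization in linear models and showed that it vanishes as the visits become dense.

We treat the case in which both the start and the confounders are seen only at a bounded number of visits. We assume a constant causal hazard difference, a PH calibration model in the current confounders, independent visits with a known law, and the regularity and relevance conditions of Section 5. There are three findings.

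1. For randomly timed visits separated by a minimum gap, the effect is identified and its minimax rate is $n^{-1/5}$. One visit attains this rate, and further visits do not improve it.
2. In the same designs, effects of order $n^{-1/2}$ can be detected.
3. Root-$n$ estimation requires occasional visits close together. If the gaps have density of order $x^\gamma$, with $\gamma\ge0$, it is possible exactly when $\gamma<2$, and two visits then suffice.

The lower bounds allow confounders that fluctuate rapidly, and they hold even when the calibration model is known.

Several of our tools come from elsewhere. Weighting a derivative by the inverse density of an inspection time is standard for current status data (van der Laan and Robins, 1998). Li et al. (2016) used visits as samples from the risk set. Wang et al. (2014) used instruments to fit a selection model with a partly unobserved argument. Our kernel U-statistic follows Powell et al. (1989). The lower bounds match moments, as in Lepski et al. (1999) and Cai and Low (2011), although here they are moments of a random path.

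Section 2 describes the data and Section 3 the model. Section 4 constructs the estimators, Section 5 states the theorems, and Section 6 concludes. All proofs are in the Appendix.

## 2 Data description

We follow $n$ independent and identically distributed participants over $[0,\tau]$. Each has baseline covariates $Z\in\mathbb R^p$, a starting time $V$, a death time $T$ and a censoring time $C$. Put $X(t)=1\{V\le t\}$ and $Y(u)=1\{T\wedge C>u\}$.

Visits are scheduled at $0=W_0<W_1<\dots<W_K\le\tau$, where $K$ is fixed. The schedule is independent of all other variables. Its law is known, as it is when the investigator randomizes the mailing dates. We observe $Z$, the time $T\wedge C\wedge\tau$ and its cause. At each visit before that time we observe $W_j$, $X(W_j)$ and the current covariates.

When they exist, let $\rho_1(t)$ be the sum of the densities of $W_1,\dots,W_K$, and let $\rho_2(t,w)$ be the sum of the densities of the pairs $(W_j,W_l)$ with $1\le j<l$. We call the design *spaced* if, for some $\Delta>0$,
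$$W_j-W_{j-1}\ge\Delta\quad\text{almost surely},\qquad j=1,\dots,K.$$
An example is a first questionnaire at a uniform time between 6 and 30 months, followed by one every two years.

## 3 The main model

Let $U$ be the death time and $L(t)\in\mathbb R^p$ the covariate process in the absence of treatment. Baseline confounders are constant coordinates of $L$. Visits before $V$ record $L$. Covariates after $V$ may respond to treatment in any way, and we do not use them. Write $\mathcal H_v$ for the history of $Z$ and $L$ up to $v$, and take $L$ to be progressively measurable.

For $v<U$, let $T^v>v$ be the death time under a start at $v$, jointly measurable in $v$. If the participant starts before $U$, then $T=T^V$. Otherwise $V=\infty$ and $T=U$. The *main model* is
$$P(T^v>u\mid\mathcal H_v,U>v)=e^{-\beta(u-v)}P(U>u\mid\mathcal H_v,U>v),\qquad v\le u\le\tau. \tag{1}$$
This is a structural nested cumulative survival model (Martinussen et al., 2017; Seaman et al., 2020). The hazard difference $\beta$ is a total effect, so it includes effects that pass through later covariates.

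The *calibration model* states that, given $Z$, the whole path of $L$, $U$ and all the $T^v$, the hazard of $V$ at $t<U$ is
$$\lambda(t)=a(t)\exp\{\alpha^TL(t)\}, \tag{2}$$
with $a$ unknown. There would thus be no unmeasured confounding under continuous monitoring, and the past affects the decision only through $L(t)$. Censoring is independent of the remaining variables given $Z$. We do not model the joint law of $(Z,L,U)$. Write $\theta=(\alpha,\beta)$, with true value $\theta_0$.

## 4 A calibration approach

### 4.1 Risk-set calibration

For $\zeta\in\{1,Z\}$ and $t<u$, define
$$F_\zeta(t,u)=E[\zeta\{1-X(t)\}Y(u)],\qquad
S_\zeta(t,u;\theta)=E\big[\zeta\{1-X(t)\}Y(u)\,e^{\alpha^TL(t)-\beta(V\wedge u-t)}\big].$$

**Lemma 1.** *Under the model of Section 3, $F_\zeta$ is absolutely continuous in $t$, and*
$$-\partial_tF_\zeta(t,u)=a(t)\,S_\zeta(t,u;\theta_0). \tag{3}$$

After an exponential correction, the calibration equation therefore holds in every risk set $u$, with the same $a$ and $\alpha$. We determine $\beta$ by comparing risk sets, and $\alpha$ by comparing $\zeta=Z$ with $\zeta=1$. Neither side of (3) involves $L(V)$ or the treatment status at death. The correction does involve $V$, but on $\{V>t\}$ it can be written as
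$$e^{-\beta(V\wedge u-t)}=e^{-\beta(u-t)}+\int_t^u\beta e^{-\beta(w-t)}X(w)\,dw. \tag{4}$$
A second visit estimates the integral without bias. Alternatively, we may drop the integral and keep $u-t$ small.

### 4.2 Calibration equations from interval-censored data

Fix an open interval $J$ with closure in $(0,\tau)$, and a probability density $\omega\in C_c^\infty(0,1)$. For a follow-up window $b<\tau-\sup J$, put
$$\omega_0(x)=b^{-1}\omega(x/b),\qquad \omega_1(x)=\big(Z^T\omega_0(x),\ \omega_0'(x)\big)^T.$$
For $r=0,1$ and a function $g$ supported in $J$, the two sides of (3) are represented by
$$D_r(g)=\sum_{j=1}^K\frac{1-X(W_j)}{\rho_1(W_j)}\,\frac{d}{dt}\Big\{g(t)\int\omega_r(x)Y(t+x)\,dx\Big\}\Big|_{t=W_j},$$
$$A_r(g;\theta)=\sum_{j=1}^Kg(W_j)\{1-X(W_j)\}e^{\alpha^TL(W_j)}\int\omega_r(x)Y(W_j+x)G_j(x)\,dx,$$
where
$$G_j(x)=\frac{e^{-\beta x}}{\rho_1(W_j)}+\sum_{l>j}X(W_l)1\{W_l-W_j<x\}\frac{\beta e^{-\beta(W_l-W_j)}}{\rho_2(W_j,W_l)}. \tag{5}$$
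Only visits that take place before death or censoring contribute.

To eliminate $a$, we pair participants who were seen at nearly the same time. Take a nonzero, nonnegative $q\in C_c^\infty(J)$ and a symmetric density $\phi\in C_c^\infty(-1,1)$. Let $Q_h(t,t')=q(t)q(t')h^{-1}\phi\{(t-t')/h\}$. For participants $i\neq j$, set
$$\psi_{ij}(\theta)=(D_{1,i}\otimes A_{0,j}-D_{0,i}\otimes A_{1,j})(Q_h),\qquad \Psi_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\psi_{ij}(\theta),$$
where $D$ acts on $t$ and $A$ acts on $t'$.

The *two-visit estimator* $\hat\theta$ minimizes $|\Psi_n|$ over $\Theta=[-B,B]^{p+1}$, where $B\ge1$ is fixed. The *one-visit estimator* $\tilde\theta$ is defined in the same way, with the sum in (5) omitted.

## 5 Asymptotic properties

Let $\tilde U=U\wedge C$ and, for $t\le u$,
$$m_\zeta(t,u;\alpha)=E\big[\zeta e^{\alpha^TL(t)}1\{V>t,\tilde U>u\}\big].$$
For a constant $\Gamma$, let $\mathcal P$ consist of the laws of Section 3 that satisfy the following conditions.

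- **(A1)** $\theta_0\in\Theta$, $|Z|\le\Gamma$ and $|L(t)|\le\Gamma$. The function $a$ is $\Gamma$-Lipschitz, with values in $[1/\Gamma,\Gamma]$.
- **(A2)** $\tilde U$ has a density bounded by $\Gamma$ on $[0,\tau]$, and $P(\tilde U>\tau)\ge1/\Gamma$.
- **(A3)** For each $u\le\tau$ and $\zeta\in\{1,Z\}$, $m_\zeta(t,u;\alpha_0)$ is $\Gamma$-Lipschitz in $t\in J\cap[0,u]$.
- **(A4)** Put $\bar z(t,\alpha)=m_Z(t,t;\alpha)/m_1(t,t;\alpha)$. For all $t\in J$ and $\alpha\in[-B,B]^p$,
$$(\alpha-\alpha_0)^T\{\bar z(t,\alpha)-\bar z(t,\alpha_0)\}\ge|\alpha-\alpha_0|^2/\Gamma.$$

Condition (A3) concerns population averages and requires no continuity of individual paths. Condition (A4) says that $Z$, for example $L(0)$, predicts $L(t)$. For binary $Z$ and $L$, it amounts to a uniformly positive covariance among untreated participants at risk.

We measure minimax accuracy by
$$R_n=\inf\Big\{r>0:\ \text{some estimator }\check\beta\text{ has }\sup_{\mathcal P}P(|\check\beta-\beta_0|>r)\le\tfrac14\Big\}.$$
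Below, $b_0>0$ is a constant that depends only on $\mathcal P$ and on $\omega$, $q$ and $\phi$. The lower bounds require $\Gamma\ge\Gamma_0$, where $\Gamma_0$ depends only on $\tau$, $B$ and $p$.

**Theorem 1.** *Suppose that $\rho_1$ is bounded away from zero on $J$.*

*(a) With $b=h=n^{-1/5}$, we have $\sup_{\mathcal P}E|\tilde\theta-\theta_0|^2=O(n^{-2/5})$.*

*(b) With a fixed $b\le b_0$ and $h=n^{-2/7}$, uniformly over $\mathcal P$,*
$$|\tilde\beta-\beta_0|\le\tfrac12|\beta_0|+O_P(n^{-1/2}).$$

By (b), a test that rejects $\beta_0=0$ when $\sqrt n|\tilde\beta|$ exceeds a large enough constant keeps any prescribed asymptotic level. Its power tends to one whenever $\sqrt n|\beta_0|\to\infty$. Estimation, however, cannot improve on (a).

**Theorem 2.** *Let $\Gamma\ge\Gamma_0$. For every spaced design, $\liminf n^{1/5}R_n>0$. If $\rho_1$ is also bounded away from zero on $J$, then $R_n\asymp n^{-1/5}$.*

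A spaced design does not show when, within a gap, the participants with a given value of $L(t)$ start treatment. Over a window of length $b$, this leaves an ambiguity of order $b|\beta_0|$, against sampling noise of order $(nb^3)^{-1/2}$. Close visits remove the ambiguity.

**Theorem 3.** *Fix $b\le b_0$ and let $h=n^{-2/7}$. Suppose that $\rho_1$ is bounded away from zero on $J$ and that*
$$\sup_{t\in J}\int_0^b\frac{x\,dx}{\rho_2(t,t+x)}<\infty. \tag{6}$$
*Then $\hat\theta-\theta_0=O_P(n^{-1/2})$ uniformly over $\mathcal P$. At each law in $\mathcal P$ with $\theta_0$ interior to $\Theta$, $\sqrt n(\hat\theta-\theta_0)$ has a centered normal limit. Its covariance is consistently estimated by*
$$\{\nabla\Psi_n(\hat\theta)\}^{-1}\Big(\frac1n\sum_i\hat\xi_i\hat\xi_i^T\Big)\{\nabla\Psi_n(\hat\theta)\}^{-T},\qquad \hat\xi_i=\frac1{n-1}\sum_{j\ne i}(\psi_{ij}+\psi_{ji})(\hat\theta).$$
*When $\beta_0=0$, the same conclusions hold for $\tilde\theta$ without (6).*

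**Theorem 4.** *Let $\Gamma\ge\Gamma_0$. Suppose that $(W_1,\dots,W_K)$ has a density bounded by a multiple of $\prod_{j=1}^{K-1}\rho(w_{j+1}-w_j)$, where $\rho(x)/x$ is finite and nondecreasing on $(0,\tau]$. If $\int_0^\tau x/\rho(x)\,dx=\infty$, then $\sqrt nR_n\to\infty$.*

Theorems 2 and 4 remain true when $a$ and $\alpha$ are known, there is no censoring, and $\beta_0$ is confined to a neighborhood of any nonzero point of $(-B,B)$.

**Corollary.** *Let $K\ge2$ and $\Gamma\ge\Gamma_0$. Suppose that the density of the schedule lies between two positive multiples of $\prod_{j=1}^{K-1}\rho(w_{j+1}-w_j)$ on $\{0<w_1<\dots<w_K<\tau\}$, where $\rho(x)/x$ is positive, finite and nondecreasing. Then*
$$R_n=O(n^{-1/2})\quad\Longleftrightarrow\quad\int_0^\tau\frac{x\,dx}{\rho(x)}<\infty.$$
*For $\rho(x)=x^\gamma$ with any $\gamma\ge0$, the root-$n$ rate is attainable if and only if $\gamma<2$.*

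Indeed, integrating out the later visits shows that $\rho_1(t)$ and $\rho_2(t,t+x)/\rho(x)$ are bounded below for $t\in J$ and $x\le b$. Theorem 3, which needs no monotonicity, then gives sufficiency. Theorem 4 gives necessity. In particular, two independent uniform visit times suffice.

## 6 Conclusion

Under the model of Section 3 and (A1)–(A4), randomly timed questionnaires identify a causal effect even though no treatment decision is ever observed. Spaced questionnaires support a test at the parametric rate, but they measure the size of the effect only at rate $n^{-1/5}$. A repeat questionnaire after a random and possibly short delay restores the parametric rate for estimation.

The results concern a hazard difference, not the hazard ratio of Nevo et al. (2018), and they rely on a known, independent visit law. The least favorable confounders fluctuate rapidly, like a daily symptom on a time scale of years. Assumptions on path smoothness may therefore improve the rates. We have not determined the efficiency bound under (6), the exact rates for all designs in Theorem 4, or finite-sample performance.

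## Appendix A: Upper bounds

In this appendix, constants in $\lesssim$ and $O(\cdot)$ are uniform over $\mathcal P$, $\theta$, $b$ and $h$. Constants in $\lesssim_b$ may depend on $b$.

### A.1 Proof of Lemma 1

Let $\Phi(v)$ be bounded and progressively measurable for $\mathcal H_v$. We claim that
$$E[\Phi(V\wedge u)Y(u)]=E\big[\Phi(V\wedge u)1\{\tilde U>u\}e^{-\beta_0(u-V)_+}\big]. \tag{7}$$
The two integrands agree on $\{V>u\}$. By (2), the rest of the left side is
$$\int_0^uE\big[\Phi(v)\lambda(v)e^{-\int_0^v\lambda}P(C>u\mid Z)1\{U>v,T^v>u\}\big]\,dv.$$
By (1), the last indicator can be replaced by $e^{-\beta_0(u-v)}1\{U>u\}$. This proves (7).

Taking $\Phi(v)=\zeta1\{t_1<v\le t_2\}$ gives $-\partial_tF_\zeta(t,u)=a(t)e^{-\beta_0(u-t)}m_\zeta(t,u;\alpha_0)$. Another application of (7) gives
$$S_\zeta(t,u;\theta)=e^{-\beta(u-t)}E\big[\zeta e^{\alpha^TL(t)}1\{V>t,\tilde U>u\}e^{\bar\beta(u-V)_+}\big], \tag{8}$$
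with $\bar\beta=\beta-\beta_0$. Setting $\theta=\theta_0$ proves the lemma. ∎

If the integral in (4) is dropped from the definition of $S_\zeta$, then (8) holds with $\bar\beta=-\beta_0$. We use these two values of $\bar\beta$ for the two-visit and one-visit estimators, respectively.

### A.2 The mean of the estimating function

Define
$$H_0(t;\theta)=\int\omega_0(x)e^{-\beta x}m_1(t,t+x;\alpha)\,dx,\qquad
H_1(t;\theta)=\int e^{-\beta x}\begin{pmatrix}\omega_0(x)\,m_Z(t,t+x;\alpha)\\ \omega_0'(x)\,m_1(t,t+x;\alpha)\end{pmatrix}dx.$$
By (A2), $m_\zeta$ and its $\alpha$-derivatives are Lipschitz in $u$. Integration by parts writes the last coordinate of $H_1$ as
$$\int\omega_0(x)e^{-\beta x}(\beta m_1-\partial_um_1)(t,t+x;\alpha)\,dx. \tag{9}$$
Hence $H_r$ and its $\theta$-derivatives are $O(1)$. By (A3), $H_r(\cdot;\theta_0)$ has Lipschitz constant $O(1/b)$.

Since $P(t<V\le t+x)\lesssim x$, the expectation in (8) is $m_\zeta+O(|\bar\beta|x^2)$ at $u=t+x$. Now average over the visits. Integration by parts in $t$ for $D_r$, and identity (4) for $A_r$, give
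$$ED_r(g)=\int g\,a\,H_r(\cdot;\theta_0),\qquad EA_r(g;\theta)=\int g\,\tilde H_r(\cdot;\theta),\qquad \tilde H_r=H_r+O(b|\bar\beta|).$$
The $\theta$-derivatives of $\tilde H_r$ are also $O(1)$. Therefore $E\Psi_n(\theta)=\Psi(\theta)+O(b|\bar\beta|)$, where
$$\Psi(\theta)=\iint Q_h(t,t')a(t)\{H_1(t;\theta_0)H_0(t';\theta)-H_0(t;\theta_0)H_1(t';\theta)\}\,dt\,dt'.$$
At $\theta_0$ the expression in braces is antisymmetric in $(t,t')$. We may then replace $a(t)$ by $\{a(t)-a(t')\}/2$, which gives
$$|\Psi(\theta_0)|\lesssim h^2/b. \tag{10}$$

Next consider $\Psi(\theta)-\Psi(\theta_0)$. Up to $O\{(b+h)|\theta-\theta_0|\}$, its first $p$ coordinates are
$$-\iint Q_h(t,t')a(t)\,m_1(t',t';\alpha_0)\,m_1(t',t';\alpha)\{\bar z(t',\alpha)-\bar z(t',\alpha_0)\}\,dt\,dt'.$$
This vector has norm $\gtrsim|\alpha-\alpha_0|$ by (A4), because (A1) and (A2) bound $m_1$ below. By (9), the last coordinate is
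$$-(\beta-\beta_0)\iint Q_h(t,t')a(t)\,m_1(t,t;\alpha_0)\,m_1(t',t';\alpha_0)\,dt\,dt'+O(|\alpha-\alpha_0|+b|\beta-\beta_0|).$$
Add a small fixed multiple of the resulting lower bound to the bound for the first $p$ coordinates. For $b,h\le b_0$, this yields
$$|\Psi(\theta)-\Psi(\theta_0)|\gtrsim|\theta-\theta_0|\qquad\text{on }\Theta. \tag{11}$$
For the two-visit estimator $\bar\beta=\beta-\beta_0$. After decreasing $b_0$, (10) and (11) therefore hold for its mean $E\Psi_n$ as well.

### A.3 Variances

By (7) with $\Phi=1$, the variable $T\wedge C$ has a bounded density on $[0,\tau]$. Also $\int\omega_r(x)Y(t+x)\,dx=\int_0^{T\wedge C-t}\omega_r$. Since there are at most $K$ visits,
$$E|D_r(g)|^2\lesssim b^{-1}\|g'\|_2^2+b^{-3}\|g\|_2^2. \tag{12}$$
For the one-visit estimator, integration by parts in $x$ similarly gives $E|A_r(g;\theta)|^2\lesssim b^{-1}\|g\|_2^2$. The sum in (5) adds a term with second moment
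$$\lesssim_b\int g(t)^2\int_0^b\frac{P(t<V\le t+x)}{\rho_2(t,t+x)}\,dx\,dt\lesssim_b\|g\|_2^2$$
under (6). The same bounds hold for all $\theta$-derivatives.

Given participant $i$, the mean of $\psi_{ij}$ consists of terms $D_r(g)$ with
$$g(t)=\int Q_h(t,t')\tilde H_{1-r}(t';\theta)\,dt'.$$
Here $g=O(1)$ and $g'=O(1/h)$. Given participant $j$, the mean consists of terms $A_r(g;\theta)$ with $g=O(1)$. For the one-visit estimator with $h\le b$, applying the bounds for $A_r$ and $D_r$ in turn gives $E|\psi_{ij}|^2\lesssim b^{-2}h^{-3}$. Hoeffding's decomposition and Sobolev's inequality on $\Theta$ then give
$$E\sup_\Theta\big\{|\Psi_n-E\Psi_n|^2+|\nabla(\Psi_n-E\Psi_n)|^2\big\}\lesssim\frac1{nbh^2}+\frac1{n^2b^2h^3}. \tag{13}$$
For the two-visit estimator, (13) holds with $\lesssim_b$.

At $\theta_0$, the Lipschitz property of $H_r$ improves the bound on $g'$ to $|g'|\lesssim_b1+|\bar\beta|/h$. Thus
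$$E|\Psi_n(\theta_0)-E\Psi_n(\theta_0)|^2\lesssim_b\frac{1+\bar\beta^2/h^2}n+\frac1{n^2h^3}. \tag{14}$$

### A.4 Proofs of Theorems 1 and 3

By (11) and the definition of $\tilde\theta$,
$$|\tilde\theta-\theta_0|\lesssim|\Psi(\theta_0)|+\sup_\Theta|\Psi_n-\Psi|.$$
With $b=h=n^{-1/5}$, (10) and (13) prove Theorem 1(a).

Now fix $b$ and take $h=n^{-2/7}$, so that $nh^3\to\infty$ and $nh^4\to0$. We have $|\Psi_n(\tilde\theta)-\Psi_n(\theta_0)|\le2|\Psi_n(\theta_0)|$. Combining this with (11) and the gradient bound in (13) gives
$$\{1-o_P(1)\}|\tilde\theta-\theta_0|\lesssim|\Psi_n(\theta_0)|+b|\beta_0|.$$
By (10) and (14), the right side is $\{O(b)+o_P(1)\}|\beta_0|+O_P(n^{-1/2})$. This proves Theorem 1(b) for small $b_0$. For $\hat\theta$ the terms in $\beta_0$ are absent, which proves the rate in Theorem 3.

For the normal limit, fix the law and write $H_r=H_r(\cdot;\theta_0)$. The degenerate part of $\Psi_n(\theta_0)$ and its mean are both $o_P(n^{-1/2})$. The functions in the projections are mollifications of Lipschitz functions, so they converge in $L^2$ together with their derivatives. The bounds of A.3 give $\Psi_n(\theta_0)=n^{-1}\sum_i\xi_i+o_P(n^{-1/2})$, where
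$$\xi=D_1(q^2H_0)-D_0(q^2H_1)+A_0(q^2aH_1;\theta_0)-A_1(q^2aH_0;\theta_0).$$
This vector has mean zero and finite variance.

The matrix $\nabla E\Psi_n(\theta_0)$ converges to a limit $\dot\Psi$, which is nonsingular by (11). The second derivatives of $E\Psi_n$ are bounded. By (13), uniformly on $n^{-1/2}$-neighborhoods of $\theta_0$,
$$\Psi_n(\theta)=\Psi_n(\theta_0)+\dot\Psi(\theta-\theta_0)+o_P(n^{-1/2}).$$
Comparing $\hat\theta$ with $\theta_0-\dot\Psi^{-1}\Psi_n(\theta_0)$ shows that $\Psi_n(\hat\theta)=o_P(n^{-1/2})$. Hence
$$\sqrt n(\hat\theta-\theta_0)=-\dot\Psi^{-1}n^{-1/2}\sum_i\xi_i+o_P(1).$$

Finally, $\hat\xi_i$ evaluated at $\theta_0$ differs from $\xi_i$ by $O\{(nh^3)^{-1}\}+o(1)$ in mean square. The supremum of its gradient has second moment $O(h^{-2})$, and $|\hat\theta-\theta_0|/h=o_P(1)$. It follows that $n^{-1}\sum_i|\hat\xi_i-\xi_i|^2=o_P(1)$. Together with (13), this proves consistency of the covariance estimator.

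When $\beta_0=0$, the one-visit estimator has $\bar\beta=0$ and the same argument applies. ∎

## Appendix B: Lower bounds

Fix $\beta\in(-B,B)\setminus\{0\}$. We construct laws with effects $\beta$ and $\beta+\varepsilon$ whose observed data are close. Constants may now depend on $\beta$, $\tau$, $B$ and the design.

Take $a=1$, $\alpha=\log2$, binary $L$, $Z\sim\mathrm{Bernoulli}(1/2)$, and no censoring. Covariates after the start are set to zero. If $p>1$, append independent Bernoulli coordinates $L_j\equiv Z_j$ with $\alpha_j=0$. The construction is carried out separately for $Z=0$ and $Z=1$.

### B.1 An auxiliary experiment

A *path* is a Borel function $\ell:[0,\tau]\to[1,2]$. Write $\sigma(t)=\exp(-\int_0^t\ell)$ and $f=\ell\sigma$. All measures on functions below are carried by jointly measurable families.

Draw $(\ell,U^*)$ from a law $\nu$, with $U^*\in[0,\tau+1]$. Given this pair, $V$ has hazard $\ell$. The recorded values $2^{L(W_j)}\in\{1,2\}$ are independent of each other and of $(V,T)$, with means $\ell(W_j)$. Death occurs at $U^*$ or at an independent event with hazard $B+1+\beta X(t)$, whichever comes first. Using one exponential variable to generate that event for all starting times defines $U$ and the $T^v$, and (1) holds.

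This experiment is a limit of laws that satisfy (2). Divide $[0,\tau]$ into blocks of length $\delta$, and put $\pi=\ell-1$. At the start of each block, draw a new uniform $\xi\in(0,1)$. Within the block, let
$$\xi'(t)=\xi(t)\pi(t)-\min\{\xi(t),\pi(t)\},\qquad L(t)=1\{\xi(t)<\pi(t)\},$$
and give $V$ the hazard $2^{L(t)}=1+L(t)$.

The flow is an increasing bi-Lipschitz map of $[0,1]$ onto itself. Its right derivative in the initial value is $\exp\int(\pi-L)$. A change of variables in each block therefore gives, exactly,
$$E\big[e^{-\int_0^t2^L}\mid\ell\big]=\sigma(t),\qquad E\big[2^{L(t)}e^{-\int_0^t2^L}\mid\ell\big]=f(t). \tag{15}$$
Thus the quantities in (A2)–(A4) do not depend on $\delta$.

The blocks are independent, and $\xi$ moves by $O(\delta)$ within a block. Given $\ell$, $U^*$ and the schedule, the joint density of $V$ and the recorded values therefore converges almost everywhere to that of the auxiliary experiment as $\delta\to0$. By Scheffé's lemma, the observed laws converge in total variation.

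It now suffices to find two auxiliary experiments that satisfy (A2)–(A4), have effects $\beta$ and $\beta+\varepsilon$, and have $\chi^2$-divergence at most $1/(10n)$. By Pinsker's inequality, for small $\delta$ the two samples are then at total variation distance below $1/2$. The two-point argument gives $R_n\ge\varepsilon/2$.

For fixed $u$ and absolutely continuous $g$, define
$$\mathcal T_\beta g(w)=g(u)-\int_w^ug'(v)e^{-\beta(u-v)}dv=g(w)e^{-\beta(u-w)}+\beta\int_w^ug(v)e^{-\beta(u-v)}dv. \tag{16}$$
The first form shows that $\mathcal T_\beta\mathcal T_\varepsilon=\mathcal T_{\beta+\varepsilon}$. For $s=(s_1<\dots<s_k)$, with $s_0=0$, put
$$M_k(s;v)=\ell(s_1)\cdots\ell(s_k)\,\sigma(v),\qquad P_k(s)=M_k(s;s_k).$$
These functions satisfy
$$M_k(s;v)=P_k(s)-\int_{s_k}^vP_{k+1}(s,z)\,dz. \tag{17}$$
For visit times $s$ and $s_k\le w\le u$, integrating over $V$ gives
$$E\Big[\prod_j2^{L(s_j)}1\{V>w,T>u\}\Big]=e^{-(B+1)u}\int1\{U^*>u\}\,\mathcal T_\beta M_k(s;\cdot)(w)\,d\nu. \tag{18}$$
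The observed law is thus determined by averages of the vector $P^\ell=(P_0,\dots,P_{K+1})$.

### B.2 Prescribing the moments of a path

For a function $P$ of $s_1<\dots<s_k$, let $\|P\|_*$ be the infimum of the total variation of a signed measure $\mu$ such that
$$P(s)=\int g(s_1)\cdots g(s_k)\,\mu(dg),\qquad g:[0,\tau]\to[1,7/5].$$
For a vector of such functions, add the norms. Write $\|\varphi\|_{BV}$ for the supremum of $|\varphi|$ plus its total variation. We use two facts.

**(F1)** If $|g_1|,\dots,|g_k|\le1$, the symmetrization of $g_1(s_1)\cdots g_k(s_k)$ has norm $O(1)$. It is a constant multiple of the mixed difference, over $z\in\{0,1\}^k$, of
$$\prod_j\Big\{\frac65+\frac1{5k}\sum_iz_ig_i(s_j)\Big\}.$$
Complex factors are handled through their real and imaginary parts.

**(F2)** For right-continuous $\varphi$ of bounded variation,
$$\varphi(\max_js_j)=\varphi(\tau)-\int\prod_j1\{s_j<z\}\,d\varphi(z).$$
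With (F1), this gives $\|\varphi(s_k)\prod_jg(s_j)\|_*\lesssim\|\varphi\|_{BV}$ whenever $|g|\le2$.

**Lemma 2.** *Every vector $P=(P_0,\dots,P_{K+1})$ of finite norm equals $\int P^\ell\mu(d\ell)$ for a signed measure $\mu$ on paths with total variation $O(\|P\|_*)$.*

*Proof.* If $g$ and the scalar $z$ take values in $[1,7/5]$, then $zg$ is a path, and
$$P^{zg}_k(s)=z^k\prod_jg(s_j)\exp\Big(-z\int_0^{s_k}g\Big).$$
Expand $P^{zg}=\sum_iz^i\Pi_i(g)$. By (F2), $\sum_i10^i\|\Pi_i(g)\|_*$ is bounded uniformly in $g$.

For $k\le K+1$, coordinate $k$ of $\Pi_k(g)$ is $\prod_jg(s_j)$, and its higher coordinates vanish. Eliminating coordinates from the top down therefore gives
$$P=\sum_{k\le K+1}\int\Pi_k(g)\,\mu_k(dg),$$
where the total variations of the $\mu_k$ sum to at most $c_1\|P\|_*$ for a constant $c_1$.

Interpolate $z\mapsto P^{zg}$ by a polynomial at $N$ distinct nodes in $[1,7/5]$. Hermite's remainder formula on the circle $|z|=10$ bounds the error on $|z|\le1$ by $O\{(2.4/8.6)^N\}$. By Cauchy's estimate, the same bound holds for each coefficient. For a fixed large $N$, each $\Pi_k(g)$ is thus within $1/(2c_1)$ of a fixed linear combination of the vectors $P^{zg}$ at the nodes.

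This represents $P$ at cost $O(\|P\|_*)$, with a residual of norm at most $\|P\|_*/2$. Apply the same step to the residual and sum the geometric series. ∎

Every step is an explicit linear operation on a representing measure. Measurable dependence on parameters is therefore preserved.

### B.3 Two hypotheses

Put $\sigma^\varepsilon(v,u)=\mathcal T_\varepsilon\sigma(v)$. Then $-\partial_v\sigma^\varepsilon=f(v)e^{-\varepsilon(u-v)}$. For $s\le u$, define
$$d(s,u)=f(s)e^{-\varepsilon(u-s)}-\ell(s)\sigma^\varepsilon(s,u)=-\varepsilon\ell(s)\int_s^u\sigma(v)e^{-\varepsilon(u-v)}dv, \tag{19}$$
and put $d(s,u)=0$ for $s>u$. For each path we shall specify modified moments
$$\hat P_0(u)=\sigma^\varepsilon(0,u),\qquad\hat P_k(s,u)=P_k(s)\,\vartheta(u-s_k)+N_k(s,u),\quad1\le k\le K+1.$$
Here $N_1=0$, and each $N_k$ is absolutely continuous in $u$. The function $\vartheta$ does not depend on $\ell$. It is absolutely continuous, equals one on $(-\infty,0]$, and satisfies $\|\vartheta'\|_{BV}\lesssim\varepsilon$.

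Define $\hat M_k$ from $\hat P$ by (17). The discrepancy from an effect $\beta+\varepsilon$ is
$$\mathcal E_k(s;w,u)=\mathcal T_\beta\Big\{\hat M_k(s;\cdot,u)-\prod_j\ell(s_j)\,\sigma^\varepsilon(\cdot,u)\Big\}(w).$$
For a function $\mathcal E$ of $(\ell,u)$, write
$$[\mathcal E]_w^2=\int_w^\tau\sup_\ell\big(|\mathcal E|+|\partial_u\mathcal E|\big)^2du+\sup_\ell\mathcal E(\tau)^2.$$

**Lemma 3.** *There is $\eta_0>0$ with the following property. Suppose that $\|N_k(\cdot,0)\|_*$ and $\|\partial_uN_k(\cdot,u)\|_*$ are at most $\eta_0$ for all $k$, $\ell$ and $u$, through representations measurable in $(\ell,u)$. Then, for small $\varepsilon$, there are auxiliary experiments with effects $\beta$ and $\beta+\varepsilon$ that satisfy (A2)–(A4) for $\Gamma\ge\Gamma_0$, and whose divergence satisfies*
$$\chi^2\lesssim E\sum_{j=0}^K\sum_s\bigg\{[\mathcal E_k(s;W_j)]^2_{W_j}+\frac{[\mathcal E_k(s;W_j)-\mathcal E_k(s;W_{j+1})]^2_{W_{j+1}}}{W_{j+1}-W_j}\bigg\}. \tag{20}$$
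*Here $s$ runs over the subtuples of $(W_1,\dots,W_j)$, $k$ is its length, and the second term is absent for $j=K$.*

*Proof.* Apply Lemma 2 and (F2) to $\hat P(\cdot,0)-P^\ell$ and to $\partial_u\hat P$. We obtain signed measures $\pi^\ell_u=\pi_0^\ell+\int_0^u\dot\pi^\ell_z\,dz$ on paths, with moments $\hat P(\cdot,u)-P^\ell$. Both $\pi^\ell_0$ and $\dot\pi^\ell_z$ have total variation $O(\eta_0+\varepsilon)$. Since $\hat P_0(0)=1$, the measure $\pi_0^\ell$ has mass zero.

For a signed measure $\mu$ on pairs $(\ell,U^*)$, let $\|\mu\|$ be the essential supremum of the density of $U^*$ under $|\mu|$. For $\mu\ge0$, define $\mu^\sharp$ by
$$\mu^\sharp(\,\cdot\,,U^*>u)=\int1\{U^*>u\}\,\pi^\ell_u(\cdot)\,d\mu,\qquad0\le u\le\tau,$$
spreading what remains at $\tau$ uniformly over $(\tau,\tau+1]$. This measure has mass zero. Differentiation in $u$ gives $\|\mu^\sharp\|\lesssim(\eta_0+\varepsilon)\|\mu\|$.

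We also need to keep the one-time moments smooth. Let $\ell_*\equiv(4+Z)/3$, with associated $\sigma_*$ and $f_*$. For a small fixed $\iota>0$ and any path $\ell$, the function $(\sigma_*-\iota\sigma)/(1-\iota)$ is the survival function of another path $\ell^\circ$. Let $\mu^\flat$ be $\mu$ plus $(1-\iota)/\iota$ times its image under $\ell\mapsto\ell^\circ$. Then $\mu^\flat\ge\mu$ and $\|\mu^\flat\|=\|\mu\|/\iota$. Under $\mu^\flat$, the mean of $(\sigma,f)$ given $U^*$ is $(\sigma_*,f_*)$.

Let $\mu_0$ be the law with $\ell=\ell_*$ and $U^*$ uniform on $[0,\tau+1]$. Define $\mu_{j+1}=|\mu_j^\sharp|^\flat$. For small $\eta_0$ and $\varepsilon$, we have $\|\mu_j\|\le2^{-j}\|\mu_0\|$. Put
$$\nu=\sum_{j\ge0}\mu_j,\qquad\nu'=\nu+\nu^\sharp=\mu_0+\sum_{j\ge0}(\mu_{j+1}+\mu_j^\sharp).$$
Both measures dominate $\mu_0$, and they have the same mass, which lies in $[1,2]$. Normalize them. Use $\nu$ with effect $\beta+\varepsilon$ and $\nu'$ with effect $\beta$. By construction,
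$$\int1\{U^*>u\}P^\ell\,d\nu'=\int1\{U^*>u\}\hat P(\cdot,u)\,d\nu. \tag{21}$$

Condition (A2) follows from the bounds on the densities and the domination of $\mu_0$. On $\{U^*>u\}$, the integral of $(\sigma(t),f(t))$ is $\nu(U^*>u)$ times
$$(\sigma_*(t),f_*(t))\quad\text{under }\nu,\qquad\big(\sigma_*(t)+O(\varepsilon),\ f_*(t)\vartheta(u-t)\big)\quad\text{under }\nu'.$$
With (15), this proves (A3). It also shows that $P\{L(t)=1\mid Z\}=(1+Z)/3+O(\varepsilon)$ among untreated participants at risk, and that both values of $Z$ have probability bounded below in that group. The derivative $\partial_\alpha\bar z$ is the covariance of $Z$ and $L(t)$ under a bounded exponential tilt. It is therefore bounded below, which proves (A4). For small $\varepsilon$, these bounds depend only on $\tau$, $B$ and $p$.

By (18) and (21), the observed moments of the two experiments differ by
$$e^{-(B+1)u}\int1\{U^*>u\}\,\mathcal E_k\,d\nu.$$
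Since $U^*$ has a bounded density, the $u$-derivative of this difference is $\lesssim\sup_\ell(|\mathcal E_k|+|\partial_u\mathcal E_k|)$.

Reveal the whole schedule. An observation then consists of $T\wedge\tau$, the number $j$ of untreated visits, and the values of $L$ at those visits. The indicator of any pattern of values is a bounded linear combination of the products in (18). Because both laws dominate $\mu_0/2$, the density of an observation is $\gtrsim W_{j+1}-W_j$ if treatment was seen at $W_{j+1}$, and $\gtrsim1$ otherwise. Dividing the squared differences of the densities by these bounds gives (20). ∎

### B.4 Proof of Theorem 2

Let $\varpi$ be a smooth function equal to zero on $(-\infty,\Delta/2]$ and to one on $[\Delta,\infty)$. Since $\beta\ne0$, there is $\kappa\in C_c^\infty(0,\Delta/2)$ with
$$\int\kappa=1,\qquad\int\kappa(x)e^{\beta x}dx=0.$$
For small $h<\Delta/2$, there is also $\kappa_h\in C_c^\infty(0,h)$ with
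$$\int\kappa_h=\int\kappa_h(x)e^{\beta x}dx=1,\qquad\|\kappa_h\|_1\lesssim1,$$
whose Fourier transform has $L^1$ norm $O(1/h)$. To construct it, take $g_0,g_1\in C_c^\infty(0,1)$ with zeroth and first moments $(1,0)$ and $(0,1)$. Put $\kappa_h(x)=h^{-1}(g_0+c_hg_1)(x/h)$, and solve the second moment equation for $c_h=O(h)$.

Define
$$r(x)=\int_x^h\kappa_h(z)\{1-e^{-\beta(x-z)}\}\,dz\quad\text{on }[0,h],$$
and $r=0$ elsewhere. This function is continuous, with $|r|\lesssim h$ and $\|r'\|_{BV}\lesssim1$. Also define
$$c(s,u)=\frac{d(s,u)}{1-e^{-\beta(u-s)}}\quad(u>s),\qquad c(s,u)=-\frac{\varepsilon f(s)}{\beta}\quad(u\le s).$$
Writing the integral in (19) as $u-s$ times an average shows that $c=O(\varepsilon)$. It also shows that $c$ is Lipschitz in $u$, with constant $O(\varepsilon)$. We choose
$$\vartheta(x)=e^{-\varepsilon x_+}+\frac\varepsilon\beta r(x),\qquad N_k(s,u)=N(s_{k-1},s_k,u)\prod_{j\le k-2}\ell(s_j)\varpi(s_{k-1}-s_j)\quad(k\ge2),$$
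where
$$N(s,v,u)=\varpi(u-s)\,d(s,u)\,\kappa(v-s)+\{1-\varpi(u-s)\}\,c(s,u)\,\kappa_h(v-s).$$

*Norms.* As a function on the cube $[0,\tau]^k$, $N_k$ is symmetric in its first $k-2$ arguments. It vanishes unless those arguments precede $s_{k-1}$ and $s_{k-1}<s_k$. On ordered tuples it is therefore a constant multiple of its symmetrization.

Cut off $\varpi$ smoothly outside $[-\tau,\tau]$. Apply Fourier inversion to $\kappa$, $\kappa_h$ and the factors $\varpi(s_{k-1}-s_j)$. Every other factor depends on one coordinate only. By (F1), $N_k$ and $\partial_uN_k$ have norm $O(\varepsilon/h)$. Lemma 3 therefore applies when $h$ is a large fixed multiple of $\varepsilon$.

*Discrepancy.* Put
$$I(v,u)=-\frac\varepsilon\beta\int_0^vf(z)r(u-z)\,dz.$$
This vanishes for $v\le u-h$, and satisfies $|I|\lesssim\varepsilon h^2$ and $|\partial_uI|\lesssim\varepsilon h$. Equation (17) gives $\hat M_0=\sigma^\varepsilon+I$. For tuples whose gaps are at least $\Delta$, it gives
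$$\hat M_k(s;v,u)=\Big\{\prod_{j<k}\ell(s_j)\Big\}\big\{\ell(s_k)(\sigma^\varepsilon+I)(v,u)+\Lambda(s_k,v)\big\},$$
where
$$\Lambda(s,v)=d(s,u)+\frac\varepsilon\beta f(s)r(u-s)-\ell(s)I(s,u)-\int_s^vN(s,z,u)\,dz.$$

In a spaced design, (20) evaluates $\mathcal T_\beta\Lambda(s,\cdot)$ only at $w=s$ and at $w\ge s+\Delta$. In the second case it is zero, because $\int\kappa=1$ makes $\Lambda(s,v)=0$ for $s+\Delta\le v\le u$.

In the first case, the moment conditions on $\kappa$ and $\kappa_h$ give
$$\int_s^uN(s,z,u)\{1-e^{-\beta(u-z)}\}\,dz=d(s,u)-c(s,u)r(u-s).$$
By (16), $\mathcal T_\beta\Lambda(s,\cdot)(s)$ is $\Lambda(s,s)$ minus this integral. Hence
$$\mathcal T_\beta\Lambda(s,\cdot)(s)=\{c(s,u)-c(s,s)\}\,r(u-s)-\ell(s)I(s,u).$$
Use the second form of (16) to bound $\mathcal T_\beta I$. At every argument that occurs in (20), we obtain
$$|\mathcal E_k|\lesssim\varepsilon h^2,\qquad|\partial_u\mathcal E_k|\lesssim\varepsilon h\,1\{u-w\le h\}+\varepsilon h^2.$$
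All denominators in (20) are at least $\Delta$. Thus $\chi^2\lesssim\varepsilon^2h^3\lesssim\varepsilon^5$. Taking $\varepsilon$ to be a small multiple of $n^{-1/5}$ proves the lower bound. Theorem 1(a) supplies the matching upper bound. ∎

### B.5 Proof of Theorem 4

Close visits can now observe the correction made at each order, so we hide that correction at the next order. Fix $\eta>0$ and take $\vartheta(x)=e^{-\varepsilon x_+}$.

We first note that, for every $\delta\in(0,\tau)$,
$$\inf\Big\{\int y(x)^2\frac{\rho(x)}x\,dx:\ y\in C_c^\infty(0,\delta),\ \int y(x)e^{-\beta x}dx=-\frac1\beta\Big\}=0. \tag{22}$$
Indeed, let $y=\{\rho(x)/x+\iota\}^{-1}$ on $(0,\delta)$. Then $\int y^2\rho/x\le\int y$. Divergence of $\int x/\rho$ and monotonicity of $\rho(x)/x$ give $\int y\to\infty$ as $\iota\downarrow0$. Normalizing $y$ and approximating it in $L^2$ by smooth functions proves (22).

Start with $d_1=d$. Suppose that $d_k(s,u)$ vanishes at $u=s_k$ and that $|\partial_ud_k|\le\varepsilon B_k$, where $B_k$ does not depend on $\varepsilon$ or $\ell$. Choose $\delta_k\in(0,\tau)$ with $B_k^2\delta_k\le\eta^2$. Let $\varpi_k$ be smooth, equal to zero on $(-\infty,\delta_k]$ and to one on $[2\delta_k,\infty)$, with $|\varpi_k'|\lesssim1/\delta_k$. By (22), choose an admissible $y_k\in C_c^\infty(0,\delta_k)$ with $B_k^2\int y_k^2\rho/x\le\eta^2$.

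Put $\kappa_k(x)=-y_k'(x)e^{-\beta x}$, so that $\int\kappa_k=1$. Define
$$N_{k+1}(s,v,u)=d_k(s,u)\,\varpi_k(u-s_k)\,\kappa_k(v-s_k),$$
$$d_{k+1}(s,v,u)=d(v,u)\prod_{j\le k}\ell(s_j)+N_{k+1}(s,v,u).$$
Since $\varpi_k\kappa_k=0$, the function $d_{k+1}$ vanishes at $u=v$. The recursion therefore continues through $k=K$.

*Norms.* Unrolling the recursion gives
$$N_k(s,u)=\sum_{i=1}^{k-1}\Big\{\prod_{j\le i}\ell(s_j)\Big\}\frac{d(s_i,u)}{\ell(s_i)}\prod_{j=i}^{k-1}\varpi_j(u-s_j)\,\kappa_j(s_{j+1}-s_j).$$
By (19), $d/\ell$ and its $u$-derivative have $BV$ norm $O(\varepsilon)$ in $s$. In the $i$th term, replace $s_i$ by $\max(s_1,\dots,s_i)$ outside the first product. On ordered tuples, the resulting function is a constant multiple of its symmetrization.

Apply Fourier inversion to the $\kappa_j$, whose transforms decay rapidly, and then use (F2) and (F1). The norms of $N_k$ and $\partial_uN_k$ are at most $\varepsilon$ times a constant depending on $\eta$. Hence Lemma 3 applies for small $\varepsilon$.

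*Discrepancy.* By (17) and (19), $\mathcal E_0=0$ and
$$\hat M_k(s;v,u)=\sigma^\varepsilon(v,u)\prod_j\ell(s_j)+d_k(s,u)\Big\{1-\varpi_k(u-s_k)\int_0^{v-s_k}\kappa_k\Big\}.$$
Consequently,
$$\mathcal E_k(s;w,u)=d_k\{1-\varpi_k(u-s_k)\}+d_k\,\varpi_k(u-s_k)\,e^{-\beta(u-s_k)}\,y_k(w-s_k).$$
Since $|d_k|\le\varepsilon B_k(u-s_k)$, both $d_k\varpi_k$ and $d_k(1-\varpi_k)$ are $O(\varepsilon B_k)$, together with their $u$-derivatives.

The first part of $\mathcal E_k$ does not depend on $w$, so it cancels in the second term of (20). It is supported on $u-s_k\le2\delta_k$, so it contributes $O(\varepsilon^2B_k^2\delta_k)$ to the first term.

The second part vanishes at $w=s_k$. Otherwise $s_k=W_i$ and $w=W_l$ for some $i<l$. The density of the schedule, even after division by one of its gaps $w_{j+1}-w_j$ with $j\ge1$, is
$$\lesssim\prod_{j=1}^{K-1}\frac{\rho(w_{j+1}-w_j)}{w_{j+1}-w_j}\lesssim\frac{\rho(w_l-w_i)}{w_l-w_i},$$
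by monotonicity and boundedness of $\rho(x)/x$. This part therefore contributes $O(\varepsilon^2B_k^2\int y_k^2\rho/x)$.

Altogether $\chi^2\le c_2\eta^2\varepsilon^2$, where $c_2$ does not depend on $\eta$. Taking $\varepsilon=(10c_2\eta^2n)^{-1/2}$ gives
$$\liminf_n\sqrt n\,R_n\ge\frac1{2\eta\sqrt{10c_2}}.$$
Since $\eta$ is arbitrary, $\sqrt nR_n\to\infty$. ∎
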